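# Compromise Solutions without the Pareto Set: A Separation and a Direct Approximation Scheme for Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A compromise solution of a multicriteria problem is a solution as close as possible to the ideal point. Büsing, Goetzmann and Matuschke showed that an FPTAS for this distance yields one for the Pareto set. They asked whether the first task is strictly harder, and whether it can ever be solved directly. We answer both questions.

We construct a linear 0/1 problem that is polynomially solvable for one criterion and has an FPTAS for the Pareto set for every fixed number $k$ of criteria. For its compromise solutions in the $\ell^p$-norm ($p>1$, $k\ge2$), it is NP-hard to improve on the ratio of scalarization at all. We also characterize the linear 0/1 problems that have an FPTAS for compromise solutions.

Our main algorithmic result is a deterministic $(1+\varepsilon)$-approximation for the bases of an arbitrary matroid, given by an independence oracle, and any efficiently computable monotone norm. It runs in time $f(k,\varepsilon)$ times a polynomial of fixed degree, although approximate Pareto sets can have size $n^{\Omega(k)}$. The function $f$ is doubly exponential in general and $2^{\mathrm{poly}(k/\varepsilon)}$ for spanning trees.

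**Keywords:** Multicriteria Combinatorial Optimization, Compromise Solutions, Min-Max Regret, Matroids, Approximation Schemes

## 1 Introduction

### 1.1 Motivation

Compromise solutions, due to Yu [21], select one balanced solution from a possibly huge Pareto set. For the $\ell^\infty$-norm they are the min-max regret solutions of robust optimization. Büsing, Goetzmann and Matuschke [4] proved that an FPTAS for compromise solutions, for suitable weighted norms, gives an FPTAS for the Pareto set in the sense of Papadimitriou and Yannakakis [18]. They left two questions open.

1. Is approximating compromise solutions strictly harder than approximating the Pareto set?
2. Is there a *direct* algorithm, one that does not approximate the Pareto set on the way?

Later, together with Stiller [5], they showed that the two tasks become equivalent if the norm of the ideal point is added to the objective. They also noted that the distance itself can only be approximated if the single-criterion problem can be solved exactly. The real content of the first question therefore concerns polynomially solvable problems.

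Regarding the second question, the schemes of [1, 4] for spanning trees use determinants to list all relevant cost vectors. The degree of their running time grows with $k$. For general matroids there are approximation schemes for several budgets [7, 11], and efficient ones for a single linear constraint [9]. Their error is a fraction of the *cost*, which can be arbitrarily larger than the distance to the ideal point.

Closest to our algorithm is the work of Eisenbrand, Rohwedder and Węgrzycki [10]. They find a base with a prescribed cost vector in time $f(k,W)\,\mathrm{poly}(n)$ when all costs are integers of absolute value at most $W$. Rounding the costs does not reduce our problem to theirs, because the rounding errors add up over all elements of a base. To our knowledge, no approximation scheme for min-max regret over general matroids was known, even for $k=2$.

### 1.2 Definitions and Notations

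An instance of a *linear 0/1 problem* describes a nonempty set $\mathcal X\subseteq\{0,1\}^n$. The criteria are arbitrary vectors $c_1,\dots,c_k\in\mathbb Q^n$, and we minimize $c_j(x):=c_j^{\mathsf T}x$. Maximization is covered by changing signs. The encoding length, costs included, is $|I|\ge n$. A problem is *tractable* if one criterion can be optimized in polynomial time.

For a vector $w$, the *regret* of $x$ is $r^w(x):=w(x)-\min_{\mathcal X}w$. We write $r_j:=r^{c_j}$, $r:=(r_1,\dots,r_k)$ and $c:=(c_1,\dots,c_k)$. Thus $r(x)$ is the difference between $c(x)$ and the ideal point. The unit vectors are $\mathbf e_j$, and $\mathbb 1$ is the all-ones vector.

**Definition 1.1 (Compromise Solution).** *A compromise solution for a norm $\|\cdot\|$ is a minimizer of $\|r(x)\|$ over $\mathcal X$. Approximation factors refer to this value, whose minimum is denoted by* OPT.

All norms are *monotone*, i.e. $0\le y\le y'$ implies $\|y\|\le\|y'\|$. We assume that their values can be computed to any relative precision in polynomial time, and we ignore this error. Examples are the weighted $\ell^p$-norms and the *cornered norms* $\|y\|_\infty+\frac1p\|y\|_1$ of [4].

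The problem EXACT asks, given $w\in\mathbb Z^n$ and $t\in\mathbb Z$, for some $x\in\mathcal X$ with $w(x)=t$, if one exists. If EXACT has a pseudopolynomial algorithm, then the Pareto set has an FPTAS for every fixed number of criteria with nonnegative costs [18].

### 1.3 Basic Properties

The following notion lets us treat all norms at once.

**Definition 1.2 ($\varepsilon$-Net).** *An $\varepsilon$-net is a set of solutions that contains, for every $x\in\mathcal X$ with $r(x)\le\mathbb 1$, some $x'$ with $\|c(x')-c(x)\|_\infty\le\varepsilon$.*

**Lemma 1.3.** *For a tractable problem, a $(1+\varepsilon)$-approximate compromise solution can be obtained from one $\varepsilon/(4k^2)$-net for suitably rescaled criteria.*

*Proof.* Choose rationals $\nu_j\in[\|\mathbf e_j\|,2\|\mathbf e_j\|]$ and compute $U:=\min_x\sum_j\nu_jr_j(x)$. If $U=0$, the minimizer is optimal, so let $U>0$.

The triangle inequality gives $\mathrm{OPT}\le U$. By monotonicity, a compromise solution $x$ has $\nu_jr_j(x)\le2\,\mathrm{OPT}$ for all $j$, and hence $U\le2k\,\mathrm{OPT}$. After multiplying $c_j$ by $\nu_j/(2U)$, all regrets of $x$ are at most 1. An $\varepsilon'$-net therefore contains a solution whose original value is at most $\mathrm{OPT}+2kU\varepsilon'\le(1+4k^2\varepsilon')\,\mathrm{OPT}$. ∎

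Throughout, $0<\varepsilon\le1$.

**Structure of the paper.** Section 2 separates compromise solutions from the Pareto set. Section 3 characterizes the existence of an FPTAS and gives a polyhedral condition under which the separation disappears. Section 4 contains the direct algorithm and can be read independently.

## 2 Compromise Solutions Are Harder than the Pareto Set

For every tractable problem, scalarization achieves the factor $k^{1-1/p}$ for the $\ell^p$-norm and $\frac{k+kp}{k+p}$ for the cornered norm [4, Theorem 4.1]. We show that an FPTAS for the Pareto set may be of no help in improving these factors.

**Theorem 2.1.** *There is a linear 0/1 problem with the following properties.*

- (i) *It is tractable.*
- (ii) *EXACT has a pseudopolynomial algorithm. In particular, for every fixed $k$ and nonnegative costs, the Pareto set has an FPTAS.*
- (iii) *For every fixed $k\ge2$, it is NP-hard to approximate compromise solutions within any factor less than $k^{1-1/p}$ for the $\ell^p$-norm, $p\in(1,\infty]$, or less than $\frac{k+kp}{k+p}$ for the cornered norm, $p\in[1,\infty)$. This holds even for nonnegative costs.*

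*Proof.* We first obtain (i) and (iii), and then add (ii).

**Step 1: Hiding a balanced solution.** An instance consists of a number $k\ge2$ and a CNF formula with $h\ge k$ variables, padded to length at least $(2h)^k$. For fixed $k$ this padding is polynomial. The set $\mathcal Z$ consists of the vectors $z=(z^1,\dots,z^k)$, with blocks $z^j\in\{0,1\}^{2h}$, of the following types.

- Type $j\in\{1,\dots,k\}$: block $j$ has $h+k-1$ ones, and every other block has $h-1$ ones.
- Type 0: all blocks equal $(\tau,\mathbb 1-\tau)$ for one satisfying assignment $\tau$.

We show how to minimize a linear function over $\mathcal Z$. Let $w^j_1\le\dots\le w^j_{2h}$ be the sorted coefficients of block $j$, and let $f_j(s)$ be the sum of the first $s$ of them. The best solutions of the types $1,\dots,k$ are found by sorting. Their average weight is $\sum_jg_j$, where

$$g_j:=\tfrac1kf_j(h+k-1)+\tfrac{k-1}kf_j(h-1)\le f_j(h-1)+w^j_{h+k-1}.$$

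A solution of type 0 that beats all of them has weight less than $g_j$ in some block $j$. Its $h$ ones in that block must then lie in the first $h+k-2$ sorted positions. One block determines the whole solution, so only $k\binom{h+k-2}{k-2}$ candidates remain to be checked.

Now let $c_j(z)$ be the number of ones in block $j$. The ideal point is $(h-1)\mathbb 1$. Solutions of type $j\ge1$ have regret vector $k\mathbf e_j$, and those of type 0 have regret vector $\mathbb 1$. An algorithm with factor less than $\|k\mathbf e_j\|/\|\mathbb 1\|$ therefore decides satisfiability. This ratio is the one in (iii).

**Step 2: Making EXACT easy.** Let $\langle a\rangle$ be the number with binary digits $a\in\{0,1\}^{2hk}$, and set

$$\mathcal X:=\{(a,b):\langle a\rangle>\langle b\rangle\}\ \cup\ \{(a,a):a\in\mathcal Z\}.$$

To optimize over the first set, enumerate the most significant position in which $a$ and $b$ differ. All other positions can then be treated separately. The second set is handled by Step 1. This proves (i).

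For (ii), let $(w^1,w^2)$ and $t$ be given. For each integer $s$ with $|s|\le\|w^1\|_1$, use dynamic programming to find the largest $\langle a\rangle$ with $w^1(a)=s$ and the smallest $\langle b\rangle$ with $w^2(b)=t-s$. Skip $s$ if one of them does not exist.

- If $\langle a\rangle>\langle b\rangle$, then $(a,b)$ is a solution.
- If $\langle a\rangle<\langle b\rangle$, there is no solution for this $s$.
- If $a=b$, then $(a,a)$ is the only candidate, and we test whether $a\in\mathcal Z$.

For (iii), use the criteria $c_j(a)+(2h+1)(\langle a\rangle-\langle b\rangle)$. Every pair with $a\ne b$ is worse in every criterion than every pair with $a=b$, so the reduction of Step 1 carries over. Finally, append the complement of each variable. This preserves (i) and (ii), and it allows us to make all costs nonnegative without changing any regret. ∎

**Remark.** The problem is artificial, and Section 3 explains why many classical problems cannot serve. Step 1 is similar in spirit to Buchheim's oracle lower bound for robust optimization [3]. Lexicographically ordered pairs are known from symmetry handling as orbisacks [15].

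## 3 When Compromise Solutions Have an FPTAS

By Theorem 2.1, EXACT is not the right auxiliary problem for compromise solutions. The right one measures the target from the optimum. Characterizations of this kind are known for approximate Pareto sets [18] and for their one-exact variant [13].

**Definition 3.1 (NEAR-EXACT).** *Given $w\in\mathbb Z^n$ in binary and $t\in\mathbb N$ in unary, find $x\in\mathcal X$ with $r^w(x)=t$, or decide that there is none.*

**Theorem 3.2.** *For a linear 0/1 problem, with costs of arbitrary sign, the following are equivalent.*

- (a) *Compromise solutions have an FPTAS for $k=2$ and the weighted $\ell^\infty$-norms.*
- (b) *NEAR-EXACT is solvable in polynomial time.*
- (c) *Compromise solutions have an FPTAS for every fixed $k$ and every monotone norm.*

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* With $c_1=c_2=w$ we have $\mathrm{OPT}=0$, so the FPTAS finds $\min w$. Let $s:=w\bmod(t+1)$, taken entrywise, and set

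$$c_1:=w+(t+1)s,\qquad c_2:=w-(t+1)s.$$

Suppose that $r^w(x)=t$. Then $b_j:=r_j(x)$ is an integer between 0 and $W:=t+(t+1)nt$. We try all possible pairs $(b_1,b_2)$ and run the FPTAS with weights $1/(2b_j+1)$ and $\varepsilon=1/(2W+1)$.

For the correct pair, $x$ has value less than $1/2$. The output $x'$ thus satisfies $r_j(x')<(1+\varepsilon)(b_j+\frac12)\le b_j+1$. By integrality $c_j(x')\le c_j(x)$ for $j=1,2$, and so

$$w(x')+(t+1)\,|s(x')-s(x)|\ \le\ w(x)\ \le\ w(x')+t.$$

Hence $s(x')=s(x)$, which gives $w(x')\equiv w(x)\pmod{t+1}$. Since $0\le w(x)-w(x')\le t$, the two values are equal.

*(b) implies (c).* The case $t=0$ shows tractability, so by Lemma 1.3 it suffices to compute an $\varepsilon$-net. Let $\bar c_j:=\lfloor nc_j/\varepsilon\rfloor$, with regrets $\bar r_j$. Solutions with equal $\bar c_j$ differ by at most $\varepsilon$ in $c_j$. Moreover, $r(x)\le\mathbb 1$ implies $\sum_j\bar r_j(x)\le Q:=\lceil2kn/\varepsilon\rceil$. Set

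$$s_j:=\bar c_j\bmod(Q+1),\qquad K:=nQ+1,\qquad w:=K^k\sum_j\bar c_j+\sum_jK^{j-1}s_j .$$

Since $0\le s_j(x)<K$, the number $w(x)$ determines $\sum_j\bar c_j(x)$ and every $s_j(x)$. We solve NEAR-EXACT for $w$ and all $t<K^k(Q+1)$.

If $r(x)\le\mathbb 1$, one of these calls returns $x'$ with $w(x')=w(x)$. Then $\sum_j\bar r_j(x')=\sum_j\bar r_j(x)\le Q$. So $\bar r_j(x')$ and $\bar r_j(x)$ both lie in $[0,Q]$, and they are congruent modulo $Q+1$. Hence they are equal. ∎

Every facet of $P:=\operatorname{conv}\mathcal X$ has a slack function on $P$, unique up to scaling. Divide its largest value on $\mathcal X$ by its smallest positive value on $\mathcal X$. We call the maximum of this quotient over all facets the *slack ratio*. It is at most $n$ if $P$ can be described by constraints with coefficients in $\{0,\pm1\}$.

**Theorem 3.3.** *Consider a tractable problem whose slack ratio is polynomially bounded. If EXACT has a pseudopolynomial algorithm, then compromise solutions have an FPTAS for every fixed $k$ and every monotone norm.*

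*Proof.* We solve NEAR-EXACT. Let the integer $\kappa$ be the polynomial bound on the slack ratio. Since we can optimize over $P$, we can compute a basic optimal dual solution that uses only facet-defining inequalities and equations valid for $P$ [12, Theorems 6.4.9 and 6.5.14]. This gives

$$r^w=\sum_{i=1}^my_i\sigma_i\quad\text{on }P,\qquad m\le n,\quad y_i\ge0,$$

where the $\sigma_i$ are slack functions of facets. We scale them to have maximum 1 on $P$, so that their positive values on $\mathcal X$ are at least $1/\kappa$. Define

$$g:=\sum_i\min\{y_i,\kappa(t+1)\}\,\sigma_i.$$

For each $x\in\mathcal X$, either $g(x)=r^w(x)$ or both numbers are at least $t+1$. As $r^w(x)$ is an integer, $r^w(x)=t$ implies $g(x)=t$, and $|g(x)-t|<1$ implies $r^w(x)=t$.

Multiply the linear part of $g$ by $n$ and round it down to $\bar g\in\mathbb Z^n$. Any two values of $\bar g$ on $\mathcal X$ differ by at most $Q:=n^2\kappa(t+1)+n$. Let $s:=\bar g\bmod(Q+1)$, and solve EXACT for $s$ and all targets in $[0,nQ]$. If $r^w(x)=t$, we obtain some $x'$ with $s(x')=s(x)$. Then $\bar g(x')=\bar g(x)$, so $|g(x')-t|<1$ and $r^w(x')=t$. ∎

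**Corollary 3.4.** *Consider a tractable problem with polynomially bounded slack ratio in which all solutions of an instance have the same number of ones. Then the statements of Theorem 3.2 hold if and only if the Pareto set has an FPTAS for two criteria with nonnegative costs.*

*Proof.* Statement (b) gives a pseudopolynomial algorithm for EXACT, and hence an FPTAS for the Pareto set.

Conversely, let $W:=\|w\|_\infty$. The criteria $W\mathbb 1+w$ and $W\mathbb 1-w$ have a constant sum on $\mathcal X$ and take integer values at most $2nW$. For $\varepsilon=1/(2nW+1)$, an $\varepsilon$-approximate Pareto set therefore attains every value of $w$. This solves EXACT, and Theorem 3.3 applies. ∎

**Remark.** With the algorithms for EXACT from [2], Theorem 3.3 gives an FPTAS for spanning trees and arborescences. For spanning trees and the $\ell^p$-norm, [4] obtained the factor $4+\varepsilon$. With [6, 17], the same proof gives randomized schemes for perfect matchings and for common bases of two linear matroids.

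## 4 A Direct Algorithm for Matroids

Now $\mathcal X$ is the set of bases of a matroid $M$ on $E$, and $k$ is part of the input.

**Theorem 4.1.** *For a matroid given by an independence oracle and any monotone norm, a $(1+\varepsilon)$-approximate compromise solution can be computed deterministically in time*

$$2^{2^{\mathrm{poly}(k/\varepsilon)}}\cdot\mathrm{poly}(|I|).$$

*For spanning trees, time $2^{\mathrm{poly}(k/\varepsilon)}\cdot\mathrm{poly}(|I|)$ suffices. The degrees of all polynomials are absolute constants.*

**Remark.** An algorithm with this running time cannot construct an approximate Pareto set, and in this sense it is direct. To see this, take a path of $k/2$ bundles with $m$ parallel edges each. Let edge $i$ of bundle $l$ cost $3^i$ in criterion $2l-1$, cost $3^{m-i}$ in criterion $2l$, and nothing otherwise. Every $\varepsilon$-approximate Pareto set then contains all $m^{k/2}$ spanning trees.

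The plan is to cut the cost space into small cells and to transform an optimal base, one cell at a time, until it nearly agrees with a set that we can compute. Each cell causes an error, and there are far too many cells to add these errors up. Section 4.1 shows that the *total* movement is bounded independently of the number of cells. Section 4.2 turns this bound into a small error.

### 4.1 Bases of Small Regret Are Close to Each Other

We use standard matroid theory from [20]. The *deficiency* of a base $B$ on $S\subseteq E$ is $d_B(S):=\operatorname{rk}(S)-|B\cap S|$. It is nonnegative and submodular. Hence both $d_B(S\cap T)$ and $d_B(S\cup T)$ are at most $d_B(S)+d_B(T)$. A greedy base for $w$ has deficiency zero on all level sets $\{w<t\}$, and therefore

$$r^w(B)=\int_{\mathbb R}d_B(\{w<t\})\,dt. \tag{4.1}$$

The $w$-minimal bases form a matroid $M^w$. It is a direct sum of minors of $M$, so it is graphic if $M$ is.

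We round costs on a shifted grid, as in [14]. The *grid* of width $\delta>0$ and shift $u\in[0,1)$ is $a=(a_1,\dots,a_k)$, where $a_j(e):=\lfloor c_j(e)/\delta+u\rfloor$. Its level sets are $\{a_j<i\}=\{c_j<\delta(i-u)\}$ for $i\in\mathbb Z$. For a uniformly random $u$, this and (4.1) give

$$\mathbb E\,a_j(e)=c_j(e)/\delta,\qquad\mathbb E\,r^{a_j}(B)=r_j(B)/\delta. \tag{4.2}$$

For fixed $\delta$, the shifts produce at most $nk+1$ different maps $a$, and these can be enumerated. The *cells* of a tuple of functions on $E$ are the classes of elements on which all the functions agree.

The next lemma and its proof are Razborov's bound on submodular complexity measures [19], restated for set functions.

**Lemma 4.2.** *Let $\lambda$ be a nonnegative submodular function on the subsets of $E$ with $\lambda(\emptyset)=0$ and $\lambda(S)=\lambda(E\setminus S)$. Every Boolean combination $T$ of sets $S_1,\dots,S_m$ satisfies $\lambda(T)\le2\sum_i\lambda(S_i)$.*

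*Proof.* Let $\beta_i$ be the mean of $\lambda$ over the Boolean algebra generated by $S_1,\dots,S_i$, so $\beta_0=0$. Let $F,F'$ be independent uniform members of the algebra generated by $S_1,\dots,S_{i-1}$. Write $S:=S_i$ and $\bar S:=E\setminus S$. Both

$$G:=(F\cap S)\cup(F'\cap\bar S)\qquad\text{and}\qquad G':=(F\cup S)\cap(F'\cup\bar S)$$

are uniform in the next algebra. By nonnegativity and submodularity,

$$\lambda(G)+\lambda(G')\le\lambda(F\cap S)+\lambda(F\cup S)+\lambda(F'\cap\bar S)+\lambda(F'\cup\bar S)\le\lambda(F)+\lambda(F')+2\lambda(S).$$

Thus $\beta_i\le\beta_{i-1}+\lambda(S_i)$.

Finally, let $F$ be uniform in the last algebra. Then so is $F':=F\triangle T$. By symmetry and submodularity,

$$\lambda(T)\le\lambda(F\setminus F')+\lambda(F'\setminus F)\le\lambda(F)+\lambda(F').$$

Taking expectations gives $\lambda(T)\le2\beta_m$. ∎

**Lemma 4.3.** *Let $a_1,\dots,a_m:E\to\mathbb Z$. Suppose that the bases $B$ and $B'$ both have total regret $\sum_jr^{a_j}$ at most $D$. Then every union $T$ of cells of $(a_1,\dots,a_m)$ satisfies $|B\cap T|-|B'\cap T|\le(2m+2)D$.*

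*Proof.* Let $w:=\sum_ja_j$. A base that is not $w$-minimal has a swap that lowers $w$ by at least 1. So $B$ and $B'$ are each within $D$ swaps of a base of $M^w$. Every base of $M^w$ has total regret at most $D$.

Let $\lambda(S)$ be the difference between the largest and the smallest value of $|A\cap S|$ over the bases $A$ of $M^w$. This is the connectivity function of $M^w$, and it satisfies the assumptions of Lemma 4.2. An $a_j$-minimal base of $M^w$ attains the largest value on all level sets of $a_j$ at once, and an $a_j$-maximal base attains the smallest. Therefore

$$\sum_{i\in\mathbb Z}\lambda(\{a_j<i\})=\max_Aa_j(A)-\min_Aa_j(A)\le D.$$

Lemma 4.2 yields $\lambda(T)\le2mD$. The swaps contribute at most $2D$ more. ∎

Call two bases *similar*, for a given grid, if they contain equally many elements of each cell. Similar bases have the same regrets $r^{a_j}$ and the same deficiency on every union of cells.

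**Lemma 4.4.** *Let $B,B'$ be similar for a grid $a$ of width $\delta$, and let $D:=\sum_jr^{a_j}(B)$. Then for every $j$,*

$$\sum_{\text{cells }C}|c_j(B\cap C)-c_j(B'\cap C)|\le(2k+4)\big(\delta D+r_j(B)+r_j(B')\big).$$

*Proof.* Let $a':=\lfloor c_j/\delta+u'\rfloor$ for a uniform $u'\in[0,1)$. On a cell $C$, the function $a'$ takes at most two values, and they are consecutive. So $a'$ splits $C$ into two parts, one possibly empty. By similarity, one of these parts $C'$ satisfies

$$|a'(B\cap C)-a'(B'\cap C)|=|B\cap C'|-|B'\cap C'|.$$

Apply Lemma 4.3 to $a_1,\dots,a_k,a'$ and the union of the parts $C'$. This gives

$$\sum_C|a'(B\cap C)-a'(B'\cap C)|\le(2k+4)\big(D+r^{a'}(B)+r^{a'}(B')\big).$$

Now take expectations, and use (4.2) and the convexity of the absolute value. ∎

### 4.2 A Short List of Candidates

**Theorem 4.5.** *Suppose that all costs $c_j(e)$ lie in $[0,2k)$. In time $2^{\mathrm{poly}(k/\varepsilon)}\,\mathrm{poly}(|I|)$ one can compute an integer $q=2^{\mathrm{poly}(k/\varepsilon)}$ and a family $\mathcal A$ of subsets of $E$ with the following property. For every base $B^*$ with $r(B^*)\le\mathbb 1$ there are a base $B'$ and a set $A\in\mathcal A$ such that*

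$$\|c(B')-c(B^*)\|_\infty\le\varepsilon/2\qquad\text{and}\qquad|B'\triangle A|\le q.$$

*Proof.* Fix $B^*$, and set $\alpha:=\varepsilon^2/(6000k^4)$ and $m:=\lceil4k/\alpha\rceil$.

**Step 1: Choosing the grid.** Let $h(s)$ be the sum over $j$ of the Lebesgue measures of the sets $\{t:d_{B^*}(\{c_j<t\})>s\}$. The function $h$ is nonincreasing, and by (4.1)

$$\sum_{i=1}^m2^{i-1}h(2^i)\le\int_0^\infty h(s)\,ds\le k.$$

Hence some $\Delta\in\{2,4,\dots,2^m\}$ satisfies $\Delta h(\Delta)\le\alpha/2$. Take a grid of width $\delta:=\alpha/\Delta$ with a random shift. The expected number of its level sets with deficiency above $\Delta$ is at most $h(\Delta)/\delta\le1/2$. By (4.2) and Markov's inequality, the total regret exceeds $4k/\delta$ with probability at most $1/4$. We can therefore fix a shift $u$ with

$$d_{B^*}(\{a_j<i\})\le\Delta\ \text{ for all }i,j,\qquad\delta\sum_jr^{a_j}(B^*)\le4k. \tag{4.3}$$

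Let $C_1,\dots,C_\ell$ be the cells, where $\ell\le(2k/\delta+2)^k$. Define the *local costs*

$$\tilde c(e):=c(e)-\delta a(e)+\delta u\mathbb 1\in[0,\delta)^k.$$

On each cell, $\tilde c$ and $c$ differ by a constant vector.

**Step 2: The matroid of a cell is almost known.** Let $C$ be a cell, with grid value $a(C)$. Set

$$U:=\{e:a(e)\le a(C)\},\qquad L:=U\setminus C,\qquad M_C:=(M|U)/L.$$

We can compute $M_C$ from the grid alone. For a base $B$, let $N(B,C)$ be the matroid on $C$ whose bases are the sets $J$ for which $(B\setminus C)\cup J$ is a base of $M$.

*Claim. If $B$ is similar to $B^*$, then for any order of $C$ the greedy bases of $M_C$ and $N(B,C)$ differ in at most $3k\Delta$ elements. Hence their local costs differ by at most $3k\alpha$ in each criterion.*

The set $U$ is an intersection of $k$ level sets, and $L$ is the intersection of $U$ with a union of $k$ level sets. So (4.3) gives $d_B(U)\le k\Delta$ and $d_B(L)\le2k\Delta$.

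For $F\subseteq E\setminus C$, let $G(F)$ consist of the elements of $C$ that are not spanned by $F$ together with their predecessors in $C$. The two greedy bases are $G(L)$ and $G(B\setminus C)$. Both are contained in $G(B\cap L)$. Their sizes satisfy

$$\begin{aligned}|G(B\cap L)|&\le\operatorname{rk}(U)-|B\cap L|=|B\cap C|+d_B(U),\\ |G(L)|&=\operatorname{rk}(U)-\operatorname{rk}(L)=|B\cap C|+d_B(U)-d_B(L),\\ |G(B\setminus C)|&=|B\cap C|.\end{aligned}$$

The two greedy bases thus differ in at most $d_B(U)+d_B(L)$ elements, which proves the claim.

**Step 3: A base for each target.** Given a cell $C$ and a target $z\in\mathbb Q^k$, we compute a base $A(C,z)$ of $M_C$ for which some $w\in\mathbb R^k$ satisfies

$$A(C,z)\text{ minimizes }w^{\mathsf T}\tilde c\text{ in }M_C,\qquad\big\|w-\big(\tilde c(A(C,z))-z\big)\big\|_\infty\le2k\alpha. \tag{4.4}$$

Let $\psi(t):=\max_{i\in\mathbb Z}\big(i\alpha t-(i\alpha)^2/2\big)$. This function is convex and piecewise linear, and its subgradients at $t$ are within $\alpha/2$ of $t$. Minimize $\sum_j\psi(\tilde c_j(x)-z_j)$ over the base polytope of $M_C$, and let $y$ be the local cost of a minimizer. By optimality there are subgradients $w_j$ of $\psi$ at $y_j-z_j$ such that every point of the polytope with local cost $y$ minimizes $w^{\mathsf T}\tilde c$.

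Take a vertex of the set of these points. The smallest face of the base polytope that contains it has dimension at most $k$ and consists of minimizers of $w^{\mathsf T}\tilde c$. Edges of a base polytope are single swaps, so at most $2k$ coordinates vary on this face (cf. [11]). Let $A(C,z)$ be a vertex of the face. Its local cost is within $2k\delta\le k\alpha$ of $y$, which gives (4.4).

For the targets used below, only $O(n/\alpha)$ pieces of $\psi$ matter. The computation is thus linear programming over a base polytope and takes polynomial time [12].

**Step 4: Most cells are near their ideal point.** Let $H_i:=B^*\cap C_i$, and let $\mu_i$ be the ideal point of $M_{C_i}$ for the local costs. Let $p_i$ be the componentwise positive part of $\tilde c(H_i)-\mu_i-3k\alpha\mathbb 1$. We show that

$$\|\tilde c(H_i)-\mu_i-p_i\|_\infty\le3k\alpha,\qquad\sum_ip_i\le\mathbb 1. \tag{4.5}$$

Fix $j$ and start with $B=B^*$. For $i=1,\dots,\ell$, replace $H_i$ by a greedy base of $N(B,C_i)$ for $\tilde c_j$. The new local cost is at most $\tilde c_j(H_i)$, and by the claim it is within $3k\alpha$ of $\mu_{ij}$.

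Hence $\tilde c_j(H_i)\ge\mu_{ij}-3k\alpha$, which gives the first inequality. Also, step $i$ lowers $c_j(B)$ by at least $p_{ij}$. The total decrease is at most $r_j(B^*)\le1$, which gives the second.

**Step 5: Transforming $B^*$.** We construct similar bases $B_0=B^*,B_1,\dots,B_\ell$, with errors $\xi_i:=c(B_i)-c(B^*)$. In each cell we aim at a target that would cancel the error made so far.

Let $\zeta_0:=0$. If $\|\zeta_{i-1}-(p_i-\xi_{i-1})\|_\infty\le\alpha$, keep $\zeta_i:=\zeta_{i-1}$. Otherwise let $\zeta_i$ be a point of $\alpha\mathbb Z^k$ nearest to $p_i-\xi_{i-1}$. Set $z_i:=\mu_i+\zeta_i$. By (4.5),

$$\|\tilde c(H_i)-\xi_{i-1}-z_i\|_\infty\le4k\alpha. \tag{4.6}$$

Let $A_i:=A(C_i,z_i)$, with $w$ as in (4.4). Order $C_i$ by $w^{\mathsf T}\tilde c$ and break ties in favour of $A_i$. The greedy base of $M_{C_i}$ is then $A_i$. Let $J_i$ be the greedy base of $N(B_{i-1},C_i)$ for the same order, and set

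$$B_i:=(B_{i-1}\setminus C_i)\cup J_i,\qquad v_i:=\tilde c(J_i)-\tilde c(H_i)=\xi_i-\xi_{i-1}.$$

Since $H_i$ is also a base of $N(B_{i-1},C_i)$, we have $w^{\mathsf T}v_i\le0$. Furthermore,

$$w-\xi_i=\big[w-\tilde c(A_i)+z_i\big]+\big[\tilde c(A_i)-\tilde c(J_i)\big]+\big[\tilde c(H_i)-\xi_{i-1}-z_i\big].$$

By (4.4), the claim and (4.6), we get $\|w-\xi_i\|_\infty\le9k\alpha$. Hence $\xi_i^{\mathsf T}v_i\le9k\alpha\|v_i\|_1$, and

$$\|\xi_i\|_2^2=\|\xi_{i-1}\|_2^2+2\xi_i^{\mathsf T}v_i-\|v_i\|_2^2\le\|\xi_{i-1}\|_2^2+18k\alpha\|v_i\|_1. \tag{4.7}$$

Now apply Lemma 4.4 to $B^*$ and $B_i$. With (4.3) and $r_j(B_i)\le1+\|\xi_i\|_2$, it gives

$$\sum_{l\le i}\|v_l\|_1\le k(2k+4)(4k+2+\|\xi_i\|_2)\le36k^3(1+\|\xi_i\|_2). \tag{4.8}$$

Summing (4.7) and inserting (4.8), we obtain

$$\|\xi_i\|_2^2\le648k^4\alpha\,(1+\|\xi_i\|_2)\le\tfrac{\varepsilon^2}8(1+\|\xi_i\|_2).$$

This forces $\|\xi_i\|_2<1$, and then $\|\xi_i\|_2\le\varepsilon/2$, for all $i$. So $B':=B_\ell$ has the required cost. By the claim, it differs from $A:=\bigcup_iA_i$ in at most $3k\Delta\ell$ elements. We let

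$$q:=\big\lceil3k\,2^m(2k\,2^m/\alpha+2)^k\big\rceil.$$

**Step 6: Enumeration.** The set $A$ depends on $B^*$ only through $\Delta$, the shift, and the sequence $\zeta_1,\dots,\zeta_\ell$. All $\zeta_i$ lie in $\alpha\mathbb Z^k\cap[-2,2]^k$.

Consider the sequence of the vectors $p_i-\xi_{i-1}$, preceded by 0. By (4.5) and (4.8), its total variation in the $\ell^\infty$-norm is at most $2k+72k^3\le74k^3$. Each change of $\zeta_i$ requires it to have moved by at least $\alpha/2$ since the previous change, or since the start. So there are at most $s:=\lceil148k^3/\alpha\rceil$ changes, and the number of such sequences $\zeta$ is at most

$$\big((\ell+1)(4/\alpha+1)^k\big)^s=2^{\mathrm{poly}(k/\varepsilon)}.$$

Let $\mathcal A$ consist of the sets $\bigcup_iA(C_i,\mu_i+\zeta_i)$ for all $m$ values of $\Delta$, all of the at most $nk+1$ grids of width $\alpha/\Delta$, and all these sequences. ∎

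### 4.3 The Algorithm

It remains to move the costs into $[0,2k)$ and to search near each candidate. For the search we use the two techniques of [10, Section 3].

> **Algorithm 1: Computing an $\varepsilon$-net**
>
> **Input:** Matroid $M$, criteria $c_1,\dots,c_k$, precision $\varepsilon$
>
> **Output:** An $\varepsilon$-net
>
> For every grid $a$ of width $2k$, with shift $u$, do the following.
>
> 1. Pass to the matroid $M^{a_1+\dots+a_k}$ and the costs $c-2ka+2ku\mathbb 1$, again denoted by $c$.
> 2. Compute $q$ and $\mathcal A$ by Theorem 4.5, and set $\gamma:=\varepsilon/(2q)$.
> 3. For every $A\in\mathcal A$, partition $E$ into classes according to the vector $\lfloor c(e)/\gamma\rfloor$ and membership in $A$.
> 4. For every choice of integers $n_Q$ with $\big|n_Q-|A\cap Q|\big|\le q$, one for each class $Q$, output a base $B$ with $|B\cap Q|=n_Q$ for all $Q$, if there is one.

*Proof of Theorem 4.1.* By Lemma 1.3 it suffices to compute an $\varepsilon$-net. Every output of Algorithm 1 is a base of $M$. Let $B^*$ be a base with $r(B^*)\le\mathbb 1$.

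For a random grid of width $2k$, the integer $\sum_jr^{a_j}(B^*)$ has mean at most $1/2$ by (4.2). So it is zero for some grid. For this grid, $B^*$ is a base of the matroid in line 1, and all bases of that matroid minimize every $a_j$. The new costs lie in $[0,2k)$ and shift the cost vectors of all these bases by the same amount. The regrets of $B^*$ do not increase.

Take $B'$ and $A$ from Theorem 4.5. One choice in line 4 is $n_Q=|B'\cap Q|$, and it produces a base $B$. Every class lies inside or outside $A$, so $|B\triangle A|=|B'\triangle A|\le q$. It follows that $|B\setminus B'|\le q$. We can match $B\setminus B'$ to $B'\setminus B$ within the classes, so

$$\|c(B)-c(B')\|_\infty\le q\gamma=\varepsilon/2.$$

Thus the output is an $\varepsilon$-net. There are at most $2(2k/\gamma+1)^k$ classes and at most $2q+1$ choices for each. Every choice of all the $n_Q$ needs one intersection with a partition matroid. This gives the first running time.

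For spanning trees we replace lines 3 and 4. Let $\bar c_j:=\lfloor c_j/\gamma\rfloor$ and $K:=q\lceil2k/\gamma\rceil+1$. With $\chi$ the indicator function of $E\setminus A$, set

$$g:=nK^k\chi+\sum_jK^{j-1}\bar c_j .$$

The matroid of line 1 is graphic, so EXACT has a deterministic pseudopolynomial algorithm [2]. We use it to output one base for every attainable value of $g$. This takes time $2^{\mathrm{poly}(k/\varepsilon)}\,\mathrm{poly}(|I|)$.

Let $B$ be the output with $g(B)=g(B')$. The second summand of $g$ is less than $nK^k$ on every base, so $|B\setminus A|=|B'\setminus A|$. As $|B|=|B'|$, we again get $|B\triangle A|\le q$ and $|B\setminus B'|\le q$. Hence $|\bar c_j(B)-\bar c_j(B')|<K$ for all $j$. Since $\sum_jK^{j-1}(\bar c_j(B)-\bar c_j(B'))=0$, all these differences vanish. Only the rounding errors on $B\triangle B'$ remain, so $\|c(B)-c(B')\|_\infty\le q\gamma$ as before. ∎

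**Conclusion.** Neither parameter in Theorem 4.1 can enter polynomially in general.

- For oracle matroids there is no FPTAS, even for $k=2$. The reduction in Theorem 3.2 would turn it into a pseudopolynomial algorithm for EXACT, and none exists [8, Theorem 1.3].
- For unbounded $k$, min-max regret spanning tree is NP-hard to approximate within any constant below 2 [16].

## 5 Conclusion and Open Questions

Unless P = NP, compromise solutions are strictly harder to approximate than the Pareto set, even among tractable problems. For problems with polynomially bounded slack ratio and solutions of equal size, the two tasks are equivalent with respect to the existence of an FPTAS. For matroids, a nearly optimal compromise can be found in less time than it may take to write down an approximate Pareto set.

The dependence of our algorithm on $k$ and $\varepsilon$ makes it a theoretical result. We do not know whether a singly exponential dependence is possible for all matroids. It is also open to us whether the bound on the regret can be dropped: can every attainable cost vector of a matroid be approximated within $\varepsilon\max_{j,e}|c_j(e)|$ in time $f(k,\varepsilon)\,\mathrm{poly}(|I|)$?
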